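\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Logarithmic in the Qubit Number: Optimal Adversarial Robustness of Quantum Classifiers on Generated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of measure limits the adversarial robustness of every quantum classifier. For images generated smoothly from a Gaussian latent space and encoded in $n$ qubits, Liao, Convy, Huggins and Whaley bounded the robustness by the modulus of continuity of the generator, and reported the scaling $\mathcal O(1/\sqrt n)$. Their bound, however, need not decrease with $n$. Under the same hypotheses, we prove bounds that decrease with the effective number of pixels and are optimal up to constant factors. For Lipschitz generators with $m\ge2$ latent dimensions and pixels of comparable variance, the largest possible robustness is $\Theta(n^{-1/m}/\sqrt{\min\{m,\ln n\}})$. The square-root law thus holds in general only for $m\le 2$, and the rate for large latent spaces is $\Theta(1/\sqrt{\ln n})$. For binary classifiers that report the likelier outcome of a measurement, unconstrained attacks lower this rate to $\Theta(1/\ln n)$ whenever the tolerated risk is below one half.
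\end{abstract}

\section{Introduction}

Quantum machine learning (QML) models act on Hilbert spaces whose dimension is exponential in the number of qubits. High dimension is also a known source of adversarial examples, the small perturbations of an input that change its predicted label \cite{Szegedy,Mahloujifar}. On Haar-random pure states, the robustness of every quantum classifier is exponentially small in the number of qubits \cite{Liu}. The states met in applications are far from Haar-random, so one would like to know how robustness scales for structured data.

Liao, Convy, Huggins and Whaley \cite{Liao} studied this question for $n$-pixel images that are generated smoothly from a Gaussian latent space and then encoded in product states. Adapting an argument of Fawzi, Fawzi and Fawzi \cite{Fawzi}, they bounded the robustness of any classifier by the modulus of continuity of the map from latent vectors to states. They reported that the robustness decreases as $\mathcal O(1/\sqrt n)$ for Lipschitz generators. This rate comes from a lower estimate of their upper bound, and it leaves the actual scaling undetermined.

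In this paper we determine the scaling. Our bounds involve an effective number of pixels $N\in[1,n]$, which is defined for every generator and equals $n$ when all pixels have the same variance. Suppose that a fraction $\gamma$ of the inputs must resist attack. The bound of \cite{Liao} evaluates the smoothness of the generator at a latent distance of order $\sqrt{\ln(e/\gamma)}$. We replace that distance by
\[
\frac{\ln(e/\gamma)}{\sqrt{\ln(eN/\gamma)}},\qquad\text{and, for fixed $\gamma$ and latent dimension $m\ge2$, by}\qquad
\frac{N^{-1/m}}{\sqrt{\min\{m,\ln(eN)\}}}.
\]
Both bounds are attained up to constants by a binary classifier that measures in the computational basis. We then show that classifiers given by a channel and a measurement lose a further square when the attacker may leave the data manifold.

Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:problems} explains why the known bound does not settle the dependence on $n$. Section~\ref{sec:main} states our concentration inequalities and the robustness theorems, and Section~\ref{sec:discussion} summarizes the rates. The appendices contain the proofs.

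\section{Background}\label{sec:background}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm on the latent space $\R^m$ and $\|\cdot\|_p$ for the $\ell^p$ norm of a vector. For operators, $\|\cdot\|_1$ is the trace norm. Unless stated otherwise, $\Pr$ and $\E$ refer to a standard Gaussian vector $z\in\R^m$.

\subsection{Quantum Adversarial Attacks}

Let $g$ be a Borel map from $\R^m$ to density matrices. A \emph{classifier} is any Borel map $h$ from density matrices to a countable set of labels. It is \emph{balanced} if $\Pr[h(g(z))=l]\le1/2$ for every label $l$, which is the hypothesis used in \cite{Liao}.

A \emph{POVM classifier} has the form $h(\rho)=\arg\max_l\tr(\Pi_l\rho)$ for a positive-operator-valued measure $\Pi_1,\dots,\Pi_K$, with ties going to the smallest label. A channel applied before the measurement can be absorbed into the $\Pi_l$.

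\begin{definition}
The in-distribution and unconstrained adversarial perturbations of a state $\rho$ are
\begin{align*}
\varepsilon_{in}(\rho)&=\inf\{\|g(z')-\rho\|_1: z'\in\R^m,\ h(g(z'))\ne h(\rho)\},\\
\varepsilon_{unc}(\rho)&=\inf\{\|\sigma-\rho\|_1:\sigma\text{ a density matrix},\ h(\sigma)\neq h(\rho)\}.
\end{align*}
\end{definition}

\begin{definition}
Let $\gamma\in(0,1)$. A classifier is $(\epsilon,\gamma)$-robust in distribution if $\Pr[\varepsilon_{in}(g(z))>\epsilon]\ge\gamma$, that is, if its prediction-change risk is at most $1-\gamma$. Robustness against unconstrained attacks is defined in the same way with $\varepsilon_{unc}$.
\end{definition}

Since $\varepsilon_{unc}\le\varepsilon_{in}$, upper bounds on in-distribution robustness also bound unconstrained robustness.

\subsection{Generators and Quantum Data Encoding}

A \emph{generator} is a Borel map $u:\R^m\to[0,1]^n$ that is not almost surely constant. As in \cite{Liao}, its smoothness is measured in $\ell^1$. We say that it has modulus $\omega_1$ if $\omega_1$ is nondecreasing and
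\begin{equation}\label{eq:modulus}
\|u(z)-u(z')\|_1\le\omega_1(|z-z'|)\qquad\text{for all }z,z'.
\end{equation}
The image $u$ is encoded in $n$ qudits of dimension $d\ge2$ as $\rho(u)=|\phi(u)\rangle\langle\phi(u)|$, where
\[
|\phi(u)\rangle=\bigotimes_{i=1}^n\sum_{j=0}^{d-1}\binom{d-1}{j}^{1/2}\cos^{d-1-j}\Big(\frac{\pi u_i}{2}\Big)\sin^{j}\Big(\frac{\pi u_i}{2}\Big)|j\rangle ,
\]
and $g(z)=\rho(u(z))$. The binomial theorem gives
\begin{equation}\label{eq:overlap}
\langle\phi(u)|\phi(u')\rangle=\prod_i\cos^{d-1}\big(\pi(u_i-u_i')/2\big).
\end{equation}
Pure states of fidelity $F$ are at distance $2\sqrt{1-F}$ in trace norm, and $1-\prod_iF_i\le\sum_i(1-F_i)$ for $F_i\in[0,1]$. Hence
\begin{equation}\label{eq:encoding}
\|\rho(u)-\rho(u')\|_1\le\kappa\|u-u'\|_2,\qquad\kappa=\pi\sqrt{d-1}.
\end{equation}
The ratio of the two sides tends to one as $u'\to u$.

\subsection{Concentration of Measure}

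We use the following standard inequalities; see \cite{BGL} for an account. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{Borell} states that a Borel set $A$ of measure at least $\Phi(a)$ satisfies
\begin{equation}\label{eq:iso}
\Pr[\dist(z,A)<y]\ge\Phi(a+y)\qquad(y>0).
\end{equation}
For bounded Lipschitz $F$, the Poincar\'e inequality and the logarithmic Sobolev inequality \cite{Gross} state that
\begin{equation}\label{eq:lsi}
\Var F\le\E|\nabla F|^2,\qquad
\Ent(F^2):=\E\Big[F^2\ln\frac{F^2}{\E F^2}\Big]\le2\,\E|\nabla F|^2 .
\end{equation}
The volume $b_m$ of the unit ball satisfies $(2/\sqrt m)^m\le b_m\le(2\pi e/m)^{m/2}$. For $m\ge2$ and $G\in W^{1,1}(\R^m)$, the Sobolev inequality for Lebesgue measure \cite{FF} states that
\begin{equation}\label{eq:sob1}
m\,b_m^{1/m}\,\|G\|_{L^{m/(m-1)}}\le\|\nabla G\|_{L^1}.
\end{equation}

\subsection{Related Work}

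Let $\omega$ be a modulus of continuity of $g$ in the trace norm. The main theorem of \cite{Liao} (Theorem 2 there), which builds on \cite{Fawzi}, states that a balanced $(\epsilon,\gamma)$-robust classifier satisfies
\begin{equation}\label{eq:old}
\epsilon\le\omega\Big(\sqrt{\ln\big(\pi/(2\gamma^2)\big)}\Big).
\end{equation}
Reference \cite{Fawzi} also obtains a gain when there are many classes, and \cite{Issenhuth} studies optimal partitions of the latent space into many classes. Neither gives decay with the number of pixels for a fixed number of classes. In the quantum setting, \cite{Gong} treats perturbations that deceive several classifiers at once, while \cite{Weber,Guan,Dowling} certify the robustness of a given classifier at a given state from its measurement statistics. The certificates in \cite{Weber} already distinguish pure from mixed adversarial states. We are not aware of earlier work that determines the dependence on $n$ in the model of \cite{Liao}.

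Several of our tools come from elsewhere. Gaining a logarithm from functions of small support is the idea behind the influence inequalities of \cite{KKL,Talagrand}, and deriving exponential tails from a spectral gap goes back to \cite{GM}. Funano \cite{Funano}, following Gournay and Tsukamoto, thresholds coordinates to prove qualitative concentration for maps into an $\ell^p$ ball with the $\ell^q$ metric. One of our examples uses the random ball partition of \cite{Charikar}.

\section{Problems with the Square-Root Scaling}\label{sec:problems}

Proposition 1 of \cite{Liao} bounds $\omega$ from \emph{below} by a quantity of order $\sqrt{d/n}$. That value corresponds to a change of the image spread evenly over all pixels. A change confined to one pixel moves the state much further, and the right side of Eq.~\eqref{eq:old} can then be independent of $n$.

No decay is possible if a single pixel carries all of the variation. But the difficulty persists when the pixels are exchangeable. Take $m=n$ and
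\begin{equation}\label{eq:example}
u_i(z)=\min\Big\{1,\ \frac{1}{2\sqrt2}\big(z_i-\max_{j\ne i}z_j\big)_+\Big\}.
\end{equation}
This generator shows one bright pixel at a uniformly random position, and it has modulus $\omega_1(\tau)=\tau$. Comparing $z=0$ with a point on a coordinate axis shows that Eq.~\eqref{eq:old} gives only a constant bound. For fixed $d$ and $\gamma\le1/2$, Theorem~\ref{thm:main} and Appendix~\ref{app:lower} show that the optimal robustness of this generator has order $1/\sqrt{\ln n}$. Thus Eq.~\eqref{eq:old} is too large by an unbounded factor, and $\mathcal O(1/\sqrt n)$ is false as an upper bound.

\section{Classifications on Generated Distributions}\label{sec:main}

\subsection{Concentration across Many Pixels}

We first need to count the pixels that actually vary.

\begin{definition}
Let $s_i^2=\Var u_i(z)$, $s=\max_is_i$ and $V=\sum_is_i^2$. The effective number of pixels is $N=V/s^2\in[1,n]$.
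\end{definition}

A distribution invariant under cyclic translations of the image has $N=n$. More generally, $N$ has order $n$ if a constant fraction of the pixels have variance comparable to the largest.

Let $\mu=\E u$. For a threshold $t>0$, write
\begin{equation}\label{eq:split}
u=\mu+a+v,\qquad a_i=\max\{-t,\min\{t,u_i-\mu_i\}\}.
\end{equation}
Both $a_i$ and $v_i$ are $1$-Lipschitz functions of $u_i$, so $a$ and $v$ satisfy Eq.~\eqref{eq:modulus}. Since $|a_i|\le t$, and by Chebyshev's inequality,
\begin{equation}\label{eq:parts}
\|a(z)-a(z')\|_2^2\le2t\,\|u(z)-u(z')\|_1,\qquad \Pr[v_i\ne0]\le s^2/t^2 .
\end{equation}
When $N$ is large, $t$ can be chosen so that $a$ moves very slowly in $\ell^2$ while each coordinate of $v$ is rarely nonzero. The next proposition shows that such a vector $v$ is short, however many coordinates it has.

\begin{proposition}\label{prop:rare}
Let $v:\R^m\to\R^n$ be a bounded Borel map satisfying Eq.~\eqref{eq:modulus}, with $\Pr[v_i\neq0]\le q\le e^{-4}$ for all $i$. Then for all $\tau,x>0$,
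\[
\Pr\big[\|v\|_2>(3+x)\,\omega_1(\tau)\big]\le8\exp\Big(-x\tau\sqrt{\tfrac12\ln(1/q)}\Big).
\]
\end{proposition}

Appendix~\ref{app:rare} gives the proof. When the latent dimension is small, the whole image concentrates around its mean.

\begin{proposition}\label{prop:variance}
Let $m\ge2$, and let the generator be $L_1$-Lipschitz into $\ell^1$ and $L_2$-Lipschitz into $\ell^2$. Then
\[
\sqrt V\le C\min\big\{L_1/\sqrt m,\ L_1^{2/m}L_2^{1-2/m}\big\}\,N^{-1/m}+C^mL_1N^{-1/2}.
\]
\end{proposition}

This is proved in Appendix~\ref{app:variance}. One may always take $L_2=L_1$.

\subsection{Optimal Robustness of QML Models}

\subsubsection{In-distribution Attacks}

Our main theorem holds for every generator and every latent dimension.

\begin{theorem}\label{thm:main}
Let the generator have modulus $\omega_1$ and $N$ effective pixels. If a balanced classifier is $(\epsilon,\gamma)$-robust in distribution, then
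\begin{equation}\label{eq:main}
\epsilon\le32\,\kappa\;\omega_1\!\left(\frac{\ln(e/\gamma)}{\sqrt{\ln(eN/\gamma)}}\right).
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. At $N=1$ this recovers, up to a constant, the bound given by Eqs.~\eqref{eq:old} and \eqref{eq:encoding}. For Lipschitz generators and fixed $\gamma$, it improves that bound by a factor of order $\sqrt{\ln N}$, even with two classes. A smaller latent space gives a larger improvement. Define
\[
r(m,N)=\frac{N^{-1/m}}{\sqrt{\min\{m,\ln(eN)\}}}\qquad(m\ge2).
\]
A generator with $m=1$ is covered by adding an unused latent coordinate.

\begin{theorem}\label{thm:latent}
Under the hypotheses of Theorem~\ref{thm:main}, with $m\ge2$,
\begin{equation}\label{eq:latent}
\epsilon\le C\gamma^{-1/2}\kappa\;\omega_1\big(r(m,N)\big).
\end{equation}
If the generator is $L_1$-Lipschitz into $\ell^1$ and $L_2$-Lipschitz into $\ell^2$, then with $k=(L_1/L_2)^2$ we also have
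\begin{equation}\label{eq:twoL}
\epsilon\le C\gamma^{-1/2}\kappa L_2\,(k/N)^{1/m}.
\end{equation}
\end{theorem}

The proof occupies Appendix~\ref{app:latent}. Equation~\eqref{eq:twoL} permits a direct comparison with Eq.~\eqref{eq:old}. For the least Lipschitz constants, $1\le k\le n$, and $\omega(\tau)=\kappa L_2\tau$ is the best linear modulus of $g$. At fixed $\gamma$, the gain over Eq.~\eqref{eq:old} with this modulus is therefore the factor $(k/N)^{1/m}$.

The next theorem shows that the bounds are attained.

\begin{theorem}\label{thm:lower}
Let $n$ be even, and let $\omega_1$ be continuous, concave and strictly increasing with $\omega_1(0)=0$. Suppose that either
\begin{itemize}
\item[(a)] $m\ge n$, $\gamma\le1/2$ and $\tau_*=\ln(e/\gamma)/\sqrt{\ln(en/\gamma)}$, or
\item[(b)] $m\ge2$, $\gamma<1$ and $\tau_*=(1-\gamma)\,r(m,n)$.
\end{itemize}
Put $\epsilon_*=c\min\{1,\kappa\,\omega_1(\tau_*)\}$. There is a generator with modulus $\omega_1$ and $N=n$ that admits
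\begin{enumerate}
\item a balanced binary POVM classifier that is $(\epsilon_*,\gamma)$-robust in distribution and $(\epsilon_*^2,\gamma)$-robust against unconstrained attacks;
\item a balanced binary classifier that is $(\epsilon_*,\gamma)$-robust against unconstrained attacks.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:lower}, which also shows that Eq.~\eqref{eq:twoL} is sharp for fixed $m$ and $\gamma$. Together with the trivial bound $\epsilon\le2$, Theorem~\ref{thm:main} is thus optimal up to an absolute constant, simultaneously in $n$, $d$, $\omega_1$ and $\gamma\le1/2$. For fixed $\gamma$, Eq.~\eqref{eq:latent} is optimal simultaneously in $n$, $d$, $\omega_1$ and $m$.

\subsubsection{Unconstrained Attacks}

Reference \cite{Liao} argues that unconstrained attacks admit no tighter general bound, because a classifier can first project its input onto the data manifold. The second part of Theorem~\ref{thm:lower} agrees with this. Such a projection is nonlinear in the state, however, and POVM classifiers obey a much tighter bound.

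\begin{theorem}\label{thm:povm}
Let $m\ge6$, let the generator be $L_1$-Lipschitz into $\ell^1$, and put $\Lambda=\kappa L_1$. If a balanced POVM classifier with $K$ labels is $(\epsilon,\gamma)$-robust against unconstrained attacks, with $\gamma>1/2$, then
\[
\epsilon\le\frac{CK}{2\gamma-1}\,(\Lambda+\Lambda^2)\,r(m,N)^2 .
\]
\end{theorem}

We prove this in Appendix~\ref{app:povm}. The main step shows that the expectation value of any normalized observable fluctuates only on the scale $r^2$, although the states can be at distances of order $r$. The attacker then mixes a small amount of one fixed state into the input, as in the substitution attack of \cite{Liao}.

For two labels, fixed $\gamma$ and $\Lambda\ge1$, Theorem~\ref{thm:lower}(b) matches this bound. The threshold $1/2$ cannot be lowered: for each $\gamma<1/2$, Appendix~\ref{app:lower} gives a POVM classifier with unconstrained robustness of order $r$.

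\section{Discussion}\label{sec:discussion}

Table~\ref{tab} collects the rates. The $1/\sqrt n$ law is correct for two latent dimensions. Each further dimension allows a slower decay, until $m$ reaches the order of $\ln n$. The qualitative conclusion of \cite{Liao}, that generated data can be classified far more robustly than Haar-random states, is now supported by matching constructions.

\begin{table}[ht]
\centering
\begin{tabular}{ll|cc}
\hline
Attack & Classifier & fixed $m\ge2$ & $m\ge\ln n$\\
\hline
In-distribution & arbitrary or POVM & $n^{-1/m}$ & $1/\sqrt{\ln n}$\\
Unconstrained & arbitrary & $n^{-1/m}$ & $1/\sqrt{\ln n}$\\
Unconstrained, $\gamma<1/2$ & binary POVM & $n^{-1/m}$ & $1/\sqrt{\ln n}$\\
Unconstrained, $\gamma>1/2$ & binary POVM & $n^{-2/m}$ (for $m\ge6$) & $1/\ln n$\\
\hline
\end{tabular}
\caption{Order of the largest robustness in the trace norm, over balanced classifiers and over $L_1$-Lipschitz generators with $N=n$. The parameters $L_1$, $d$ and $\gamma$ are fixed, and $n$ is even.}
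\label{tab}
\end{table}

Theorems~\ref{thm:main} and \ref{thm:latent} use the encoding only through Eq.~\eqref{eq:encoding}. Its derivation applies to every pure product encoding whose single-pixel states are $\kappa$-Lipschitz in the trace norm. Reference \cite{Liao} asked whether another encoding could improve the scaling. Within this family, at fixed $\kappa$, the answer is no.

The rates describe the most favorable generators, and a particular generator may allow less robustness. We have not optimized the constants, so Eq.~\eqref{eq:old} can be numerically smaller at moderate $n$. The optimal dependence on $\gamma$ at fixed $m$ is not determined here, nor is the analogue of Theorem~\ref{thm:povm} for $m<6$.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:rare}}\label{app:rare}

Let $w$ satisfy Eq.~\eqref{eq:modulus}, and let $\tau>0$. Cutting a segment into pieces of length at most $\tau$ gives
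\begin{equation}\label{eq:coarse}
\|w(z)-w(z')\|_1\le\delta+L|z-z'|
\end{equation}
with $\delta=\omega_1(\tau)$ and $L=\delta/\tau$. A Lipschitz map satisfies Eq.~\eqref{eq:coarse} with $\delta=0$.

\begin{lemma}\label{lem:approx}
Let $w:\R^m\to\R^n$ be a bounded Borel map satisfying Eq.~\eqref{eq:coarse} for some $\delta,L\ge0$.
\begin{itemize}
\item[(a)] For each $\zeta\in\{\pm1\}^n$ there is an $L$-Lipschitz function $f_\zeta$ with $|f_\zeta-\zeta\cdot w|\le\delta$.
\item[(b)] There is a Lipschitz map $\tilde w$ with $\|\tilde w-w\|_2\le\delta$ everywhere and $\sum_i|\nabla\tilde w_i|^2\le L^2$ almost everywhere.
\item[(c)] $\sum_i\Var w_i\le(\delta+L)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $f_\zeta(z)=\inf_y\{\zeta\cdot w(y)+L|z-y|\}$ is $L$-Lipschitz and lies between $\zeta\cdot w-\delta$ and $\zeta\cdot w$. Let $\tilde w_i=\E_\zeta[\zeta_if_\zeta]$ with $\zeta$ uniform. The $\zeta_i$ are orthonormal, so Bessel's inequality gives
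\[
\|\tilde w-w\|_2^2\le\E_\zeta(f_\zeta-\zeta\cdot w)^2\le\delta^2,\qquad
\sum_i|\nabla\tilde w_i|^2\le\E_\zeta|\nabla f_\zeta|^2\le L^2 .
\]
Part (c) follows from (b), the Poincar\'e inequality and the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:small}
If $F$ is bounded and Lipschitz and $\Pr[S]\le q<1$, then
\[
\ln(1/q)\,\E[F^2\mathbf 1_S]\le2\,\E|\nabla F|^2+\E F^2 .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E[F^2G]\le\Ent(F^2)+\E F^2\ln\E e^G$ for bounded $G$. Take $G=\ln(1/q)\mathbf 1_S$, for which $\E e^G\le2$, and apply Eq.~\eqref{eq:lsi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Put $\delta=\omega_1(\tau)$, $L=\delta/\tau$, $\ell=\ln(1/q)$ and $S_i=\{v_i\ne0\}$. If $\delta=0$, then $v$ is constant and hence zero, so assume $\delta>0$. Take $\tilde v$ from Lemma~\ref{lem:approx}, and let $F=\|\tilde v\|_2$. Outside $S_i$ we have $\tilde v_i=\tilde v_i-v_i$. Therefore
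\begin{equation}\label{eq:mass}
\sum_i\tilde v_i^2\mathbf 1_{S_i}\ge F^2-\delta^2\ge\tfrac34F^2\qquad\text{wherever }F\ge2\delta .
\end{equation}
Define
\[
\theta=\frac{\sqrt{\ell/8}}{L},\qquad\Psi(y)=\sinh\big(\theta(y-2\delta)_+\big),\qquad w=\Psi(F)\frac{\tilde v}{F},
\]
with $w=0$ where $F=0$. The function $\Psi$ is convex and vanishes at zero, so $\Psi(y)/y\le\Psi'(y)$. Hence the radial map sending $\tilde v$ to $w$ has local Lipschitz constant at most $\theta\sqrt{1+\Psi(F)^2}$. Applying this to each partial derivative gives
\[
\sum_i|\nabla w_i|^2\le\theta^2L^2\big(1+\Psi(F)^2\big)\qquad\text{almost everywhere}.
\]

Let $Y=\E\Psi(F)^2=\sum_i\E w_i^2$, which is finite. Apply Lemma~\ref{lem:small} to each pair $(w_i,S_i)$ and sum. By Eq.~\eqref{eq:mass},
\[
\tfrac34\ell\,Y\le\tfrac14\ell\,(1+Y)+Y .
\]
Since $\ell\ge4$, this forces $Y\le1$. Thus $\E\cosh^2(\theta(F-2\delta)_+)\le2$, and Markov's inequality gives $\Pr[F>(2+x)\delta]\le8e^{-2\theta\delta x}$. The claim follows from $\|v\|_2\le F+\delta$ and $2\theta\delta=\tau\sqrt{\ell/2}$.
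\end{proof}

\section{Proof of Proposition~\ref{prop:variance}}\label{app:variance}

\begin{proof}
Function norms in this proof are taken with respect to Lebesgue measure. Let $p=2m/(m+2)\in[1,2)$, so that $1/p=1/2+1/m$. For a Lipschitz function $F$ that decays exponentially along with its gradient, apply Eq.~\eqref{eq:sob1} to $G=|F|^{2(m-1)/m}$. H\"older's inequality gives $\|\nabla G\|_{L^1}\le2\|F\|_{L^2}^{(m-2)/m}\|\nabla F\|_{L^p}$, and $mb_m^{1/m}\ge2\sqrt m$. Hence
\begin{equation}\label{eq:sob2}
\|F\|_{L^2}\le m^{-1/2}\|\nabla F\|_{L^p}.
\end{equation}

Let $\varphi$ be the Gaussian density, and let $\psi(z)=\max\{\sqrt{\varphi(z)},e^{-2\|z\|_1}\}$. Where the first term is the larger one, $|z|^2/4\le2\sqrt m|z|$, so $|z|\le8\sqrt m$. It follows that $|\nabla\psi|\le4\sqrt m\,\psi$ almost everywhere. Direct integration gives
\[
\int\psi^p\le(2\pi)^{\frac m{m+2}}\Big(1+\frac2m\Big)^{m/2}+1\le C,\qquad
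\int|z|\psi\le(8\pi)^{m/4}\sqrt{2m}+\frac m2\le C^m .
\]

Put $F_i=(u_i-u_i(0))\psi$. Since $\psi^2\ge\varphi$, we have $s_i\le\|F_i\|_{L^2}$. By Eq.~\eqref{eq:sob2} and interpolation of $L^p$ between $L^1$ and $L^2$,
\[
\|F_i\|_{L^2}\le m^{-1/2}\|\psi\nabla u_i\|_{L^p}+4\|F_i\|_{L^1}^{2/m}\|F_i\|_{L^2}^{1-2/m}.
\]
One of the two terms on the right is at least half of the left side. Therefore $s_i\le\max\{\alpha_i,\beta_i\}$, where
\[
\alpha_i=2m^{-1/2}\|\psi\nabla u_i\|_{L^p},\qquad\beta_i=8^{m/2}\|F_i\|_{L^1}.
\]

From $\|u(z)-u(0)\|_1\le L_1|z|$ we get $\|\beta\|_1\le C^mL_1$. To bound $\alpha$, let $H=\min\{L_1,\sqrt mL_2\}$. Summing over the $m$ partial derivatives, and using Lemma~\ref{lem:approx}(b) with $\delta=0$, we have almost everywhere
\[
\sum_i|\nabla u_i|\le mL_1,\qquad\sum_i|\nabla u_i|^2\le H^2 .
\]
Interpolation gives $(\sum_i|\nabla u_i|^p)^{1/p}\le(mL_1)^{2/m}H^{1-2/m}$. Since $m^{2/m}\le C$,
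\[
\|\alpha\|_p\le Cm^{-1/2}L_1^{2/m}H^{1-2/m}\le C\min\big\{L_1/\sqrt m,\ L_1^{2/m}L_2^{1-2/m}\big\}.
\]

Finally, $V\le s^{2-p}\|\alpha\|_p^p+s\|\beta\|_1$ with $s=\sqrt{V/N}$. If the first term is at least $V/2$, then $\sqrt V\le2N^{-1/m}\|\alpha\|_p$. Otherwise $\sqrt V\le2N^{-1/2}\|\beta\|_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:near}
Let $h$ be balanced, let $G\subseteq\R^m$ be a Borel set with $\Pr[G]\ge5/6$, and let $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, there is $z'\in G$ with $|z-z'|\le3\sqrt\lambda$ and $h(g(z'))\ne h(g(z))$.
\end{lemma}

\begin{proof}
The labels can be split into two groups, each of probability at least $1/3$. Indeed, if one label has probability at least $1/3$, take it alone. Otherwise add labels until the total first reaches $1/3$.

Let $A_1,A_2$ be the parts of $G$ on which the label belongs to the respective group. Each has measure at least $1/6>\Phi(-1)$. By Eq.~\eqref{eq:iso},
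\[
\Pr\big[\dist(z,A_j)\ge1+\sqrt{2\lambda}\big]\le1-\Phi(\sqrt{2\lambda})\le\tfrac12e^{-\lambda}.
\]
So with probability at least $1-e^{-\lambda}$, both sets contain a point within $3\sqrt\lambda$ of $z$. At least one of these points has a label different from that of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\ln(e/\gamma)$, $\tau=\lambda/\sqrt{\lambda+\ln N}$ and $\delta=\omega_1(\tau)$. We have $\delta>0$ because $u$ is not constant. Since $2e^{-\lambda}<\gamma$, it suffices to prove
\begin{equation}\label{eq:goal}
\Pr[\varepsilon_{in}(g(z))>32\kappa\delta]\le2e^{-\lambda}.
\end{equation}
By Eq.~\eqref{eq:coarse}, any two points with $|z-z'|\le3\sqrt\lambda$ satisfy
\begin{equation}\label{eq:step}
\|u(z)-u(z')\|_1\le\delta\big(1+3\sqrt{1+(\ln N)/\lambda}\big).
\end{equation}
If $\ln N\le15\lambda$, the right side is at most $13\delta$. Then Eq.~\eqref{eq:goal} follows from Lemma~\ref{lem:near} with $G=\R^m$ and Eq.~\eqref{eq:encoding}.

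Suppose that $\ln N>15\lambda$, and put $B=\sqrt{1+\ln N}\ge4$. Since $1/\tau\le B$, Lemma~\ref{lem:approx}(c) gives $s^2=V/N\le\delta^2(1+B)^2/N$. Split $u$ as in Eq.~\eqref{eq:split} with $t=\delta/(1+3B)$. For $\ln N\ge15$ we have $(1+B)(1+3B)\le5B^2\le N^{1/3}$. Hence Eq.~\eqref{eq:parts} gives
\[
\Pr[v_i\ne0]\le q:=N^{-1/3}\le e^{-5}.
\]
Moreover,
\[
\frac{\tau^2}{2}\ln\frac1q=\frac{\lambda^2\ln N}{6(\lambda+\ln N)}\ge\frac{\lambda^2}{9}.
\]
By Proposition~\ref{prop:rare} with $x=12$, the complement of $G=\{\|v\|_2\le15\delta\}$ has probability at most $8e^{-4\lambda}\le\min\{1/6,e^{-\lambda}\}$.

With probability at least $1-2e^{-\lambda}$, the point $z$ lies in $G$ and Lemma~\ref{lem:near} supplies a differently labeled $z'\in G$ within distance $3\sqrt\lambda$. Equations~\eqref{eq:parts} and \eqref{eq:step} give $\|a(z)-a(z')\|_2^2\le2t\delta(1+3B)=2\delta^2$. Therefore
\[
\|u(z)-u(z')\|_2\le\sqrt2\,\delta+\|v(z)\|_2+\|v(z')\|_2\le32\delta ,
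\]
and Eq.~\eqref{eq:encoding} yields Eq.~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:latent}}\label{app:latent}

\begin{proof}
We begin with two observations. First, the set $\{\|u-\mu\|_2\le2\sqrt{V/\gamma}\}$ has probability at least $1-\gamma/4>1/2$, so it is not contained in one class. Each of its points therefore has $\varepsilon_{in}\le4\kappa\sqrt{V/\gamma}$, and
\begin{equation}\label{eq:vartorob}
\epsilon\le4\kappa\sqrt{V/\gamma}.
\end{equation}
Second, let $C$ be the constant of Proposition~\ref{prop:variance}. There are absolute constants $c_0\in(0,1)$ and $C'$ such that
\begin{equation}\label{eq:absorb}
C^mM^{-1/2}\le C'M^{-1/m}/\sqrt m\qquad\text{whenever }2\le m\le c_0\ln M .
\end{equation}
This is immediate for $m=2$. For $m\ge3$, use $M^{1/m-1/2}\le M^{-1/6}\le e^{-m/(6c_0)}$.

\emph{Proof of Eq.~\eqref{eq:twoL}.} Put $M=N/k$. Proposition~\ref{prop:variance} gives $\sqrt V\le CL_2M^{-1/m}+C^mL_2M^{-1/2}$. If $m\le c_0\ln M$, the claim follows from Eqs.~\eqref{eq:vartorob} and \eqref{eq:absorb}. Otherwise $M^{-1/m}\ge e^{-1/c_0}$. Lemma~\ref{lem:near} with $G=\R^m$ then gives $\epsilon\le3\kappa L_2\sqrt{\ln(e/\gamma)}$, which is enough.

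\emph{Proof of Eq.~\eqref{eq:latent} for $m>c_0\ln N$.} Write $r=r(m,N)$. In this range
\begin{equation}\label{eq:larger}
r\ge c/\sqrt{\ln(eN)} .
\end{equation}
We may replace $\omega_1$ by the least modulus of $u$, which satisfies $\omega_1(y)\le(1+y/r)\,\omega_1(r)$ by Eq.~\eqref{eq:coarse}. The argument of $\omega_1$ in Eq.~\eqref{eq:main} is at most $Cr\ln(e/\gamma)$. Since $\ln(e/\gamma)\le2\gamma^{-1/2}$, Theorem~\ref{thm:main} gives the claim.

\emph{Proof of Eq.~\eqref{eq:latent} for $m\le c_0\ln N$.} Now $r=N^{-1/m}/\sqrt m$. By Eq.~\eqref{eq:vartorob}, it suffices to show
\begin{equation}\label{eq:smallV}
\sqrt V\le C\omega_1(r).
\end{equation}
Put $\delta=\omega_1(r)$, $L=\delta/r$ and $t=r^2$. We smooth $u$ with the Ornstein--Uhlenbeck operator $P_tf(z)=\E_y f(e^{-t}z+\sqrt{1-e^{-2t}}\,y)$, where $y$ is standard Gaussian. This operator does not increase Lipschitz constants, and differentiating its kernel gives $|\nabla P_tf|\le\sup|f|/\sqrt{2t}$. It multiplies Hermite polynomials of degree $j$ by $e^{-jt}$, so
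\[
\Var P_tf\le\Var f,\qquad\E(f-P_tf)^2\le\min\{\E f^2,\ t\,\E|\nabla f|^2\}.
\]

Let $\bar u=P_tu$. By Lemma~\ref{lem:approx}(a), each $\zeta\cdot u$ is the sum of an $L$-Lipschitz function and a function bounded by $\delta$. Treating the two summands separately shows that $\zeta\cdot\bar u$ is $2L$-Lipschitz and that $\E(\zeta\cdot(u-\bar u))^2\le4\delta^2$. Maximizing over $\zeta$ shows that $\bar u$ is $2L$-Lipschitz into $\ell^1$. Averaging over $\zeta$ shows that $\E\|u-\bar u\|_2^2\le4\delta^2$.

If $\sqrt V\le4\delta$, we are done. Otherwise the total variance $\bar V$ of $\bar u$ is at least $V/4$. No pixel variance has increased, so $\bar u$ has at least $N/4$ effective pixels. Proposition~\ref{prop:variance} and Eq.~\eqref{eq:absorb} give $\sqrt V\le2\sqrt{\bar V}\le CLr=C\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $G_1,\dots,G_n\subset\R^m$ be disjoint open sets such that the first $n/2$ and the last $n/2$ each have total measure $1/2$. Write $D_i(z)=\dist(z,\R^m\setminus G_i)$, and suppose that
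\begin{equation}\label{eq:deep}
\Pr\big[\max_iD_i\ge\tau\big]\ge\gamma\qquad\text{for some }\tau\ge c\,\tau_* .
\end{equation}
For $T\in[\tau,\infty]$ and $c_i\in[1/3,1]$, define
\[
u_i=c_i\min\big\{1,\ \tfrac12\omega_1(\min\{D_i,T\})\big\}.
\]
The vectors $u(z)$ and $u(z')$ differ in at most two coordinates. By subadditivity of $\omega_1$, each difference is at most $\frac12\omega_1(|z-z'|)$. So $u$ has modulus $\omega_1$. We first construct the classifiers, and then choose the sets and constants so that Eq.~\eqref{eq:deep} holds and $N=n$.

\emph{The classifiers.} For $z\in G_i$, let
\[
\eta(z)=1-\cos^{2(d-1)}(\pi u_i/2)\ge1-e^{-\kappa^2u_i^2/4}>0 .
\]
Since $\omega_1$ is concave and $\kappa\ge\pi$, we have $\sqrt\eta>\epsilon_*$ on the event in Eq.~\eqref{eq:deep}, provided the constant in $\epsilon_*$ is small enough.

Let $Q_i$ project onto the states in which qudit $i$ is orthogonal to $|0\rangle$ and all other qudits equal $|0\rangle$. These projectors are mutually orthogonal. Put $O=\sum_{i\le n/2}Q_i-\sum_{i>n/2}Q_i$ and use the POVM $(I\pm O)/2$. For $z\in G_i$ we have $\tr(Og(z))=\pm\eta(z)$, with the sign given by the half that contains $i$. The classifier is therefore balanced.

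A generated state with the other label has $i$-th pixel zero, so Eq.~\eqref{eq:overlap} gives $\varepsilon_{in}\ge2\sqrt\eta$. Any state $\sigma$ with the other label has $|\tr O(g(z)-\sigma)|\ge\eta$. Since $O$ has operator norm one, $\varepsilon_{unc}\ge\eta$. This proves the first assertion.

For the second, we use the nearest-neighbor rule of \cite{Fawzi}. Let $\mathcal S_+$ and $\mathcal S_-$ consist of the states $\rho(ye_i)$ with $y\in[0,1]$ and $i$ in the first and second half, respectively. Label each state by the nearer set. The state $g(z)$ lies in one set and is at distance at least $2\sqrt\eta$ from the other. The triangle inequality gives $\varepsilon_{unc}\ge\sqrt\eta$.

\emph{The sets in case (a).} Let $G_i=\{z:z_i>z_j\text{ for all }j\le n,\ j\ne i\}$, $T=\infty$ and $c_i=1$. By symmetry $N=n$. Here $D_i=(z_i-\max_{j\le n,\,j\ne i}z_j)_+/\sqrt2$, so the choice $\omega_1(\tau)=\tau$ gives Eq.~\eqref{eq:example}.

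Let $Y=\max_{i\le n}z_i$, which has density $n\Phi'\Phi^{n-1}$ and mean at most $\sqrt{2\ln n}$. By Jensen's inequality,
\[
\Pr\big[\max_iD_i\ge\tau\big]=n\int\Phi'(y+\sqrt2\tau)\,\Phi(y)^{n-1}\,dy
=\E e^{-\sqrt2\tau Y-\tau^2}\ge e^{-2\tau\sqrt{\ln n}-\tau^2}.
\]
The right side equals $\gamma$ for
\[
\tau=\sqrt{\ln(n/\gamma)}-\sqrt{\ln n}\ge\frac{\ln(1/\gamma)}{2\sqrt{\ln(n/\gamma)}}\ge\frac{\tau_*}{5},
\]
where the last step uses $\gamma\le1/2$.

\emph{The sets in case (b).} We may assume $\gamma\ge1/2$, at the cost of a factor $2$ in $\tau_*$. We use only the first $m'=\min\{m,\lceil\ln(en)\rceil\}$ latent coordinates. Put
\[
R=\sqrt{m'/e}\,(8n)^{-1/m'},\qquad\tau=\frac{(1-\gamma)R}{3m'} .
\]
Then $\tau\ge c\,\tau_*$, because $m'\le2\min\{m,\ln(en)\}$ and $n^{-1/m'}\ge n^{-1/m}/e$. Every ball of radius $R$ in $\R^{m'}$ has Gaussian measure at most $(2\pi)^{-m'/2}b_{m'}R^{m'}\le1/(8n)$.

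Following \cite{Charikar}, let centers arrive as a unit-rate Poisson process on $\R^{m'}\times[0,\infty)$, the last coordinate being time. The cell of a center is its open ball of radius $R$ with all earlier closed balls removed. Almost surely, the cells are disjoint open sets that cover all but a null set. The ball of radius $\tau$ about a given point lies in one cell if the earliest center within distance $R+\tau$ is within distance $R-\tau$. This has probability
\[
\Big(\frac{R-\tau}{R+\tau}\Big)^{m'}\ge1-\frac{2m'\tau}{R}.
\]
Intersect the cells with $\{z_1>0\}$, and fill $\{z_1<0\}$ with their mirror images. Let $D(z)$ be the distance from $z$ to the complement of its cell. Averaged over the process, the Gaussian measure of $\{D<\tau\}$ is at most $2m'\tau/R+\tau\le1-\gamma$. Fix a realization that meets this bound.

It remains to group the cells into pixels. Take $T=\tau$, let $\beta=\min\{1,\frac12\omega_1(\min\{D,\tau\})\}$, and let $\beta_0$ be its value on $\{D\ge\tau\}$. Give a cell $A$ the weight $\E[\beta^2\mathbf 1_A]/\beta_0^2$, which is at most $1/(8n)$. The total weight in $\{z_1>0\}$ lies in $[1/4,1/2]$.

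Assign the cells of this half-space one at a time to the currently lightest of $n/2$ groups. The group weights never differ by more than $1/(8n)$, so their limits lie in $[3/(8n),9/(8n)]$. Let $G_1,\dots,G_{n/2}$ be the unions of the groups, and let the remaining $G_i$ be their mirror images. Balls are connected, so $D_i=D$ on $G_i$, and Eq.~\eqref{eq:deep} holds.

Since $\Pr[G_i]\le1/2$, the Cauchy--Schwarz inequality shows that the variance of $\beta\mathbf 1_{G_i}$ is at least half its second moment. These variances therefore lie within a factor $6$ of each other. Suitable $c_i\in[1/\sqrt6,1]$ make them equal, and then $N=n$.
\end{proof}

Two variants of construction (b) were used in the main text.

\emph{Sharpness of Eq.~\eqref{eq:twoL}.} Let $k$ be an integer with $n/k$ even. Apply the construction with $n/k$ pixels and $\omega_1(\tau)=L_2\tau$, and replace each pixel by $k$ copies scaled by $k^{-1/2}$. The new generator has $N=n$, and it is $L_2$-Lipschitz into $\ell^2$ and $\sqrt kL_2$-Lipschitz into $\ell^1$. Treat each block of $k$ qudits as one site. Then $\eta$ becomes $1-\cos^{2k(d-1)}(\pi u_i/(2\sqrt k))$, which obeys the same lower bound as before. The robustness is at least $c\min\{1,(1-\gamma)\kappa L_2(k/n)^{1/m}/\sqrt m\}$.

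\emph{The threshold in Theorem~\ref{thm:povm}.} Let $\gamma<1/2$. Apply the construction with $2n$ pixels and with $2\gamma$ in place of $\gamma$, and delete the last $n$ pixels. Then $N=n$, and $u=0$ with probability $1/2$. The POVM $\Pi_1=\rho(0)/2$, $\Pi_2=I-\Pi_1$ gives label $1$ to the state $\rho(0)$ alone. It is balanced, and $\varepsilon_{unc}=2\sqrt\eta$ almost everywhere on $\{z_1>0\}$. By mirror symmetry, this exceeds $c\min\{1,\kappa\,\omega_1((1-2\gamma)r(m,2n))\}$ with probability at least $\gamma$.

\section{Proof of Theorem~\ref{thm:povm}}\label{app:povm}

Write $L=L_1$ and $r=r(m,N)$.

\begin{lemma}\label{lem:observable}
Let the generator be as in Theorem~\ref{thm:povm}. For every Hermitian $O$ of operator norm at most one, there is a number $f_0$ with
\[
\E\big|\tr(Og(z))-f_0\big|\le\Delta:=C(\Lambda+\Lambda^2)r^2 .
\]
\end{lemma}

\begin{proof}
Let $f(u)=\langle\phi(u)|O|\phi(u)\rangle$ for $u\in\R^n$. We first bound its derivatives. Fix a unit vector $x$ and put $\phi_y=\phi(u+yx)$. By Eq.~\eqref{eq:overlap},
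\[
\langle\phi_y|\phi_{y'}\rangle=\E\cos((y-y')X),\qquad X=\frac\pi2\sum_{i=1}^n\sum_{j=1}^{d-1}\zeta_{ij}x_i ,
\]
where the $\zeta_{ij}$ are independent uniform signs. Differentiating in $y$ and $y'$ gives $\|\dot\phi\|^2=\E X^2=\kappa^2/4$ and $\|\ddot\phi\|^2=\E X^4\le3\kappa^4/16$. The first and second derivatives of $f$ along $x$ are bounded by $2\|\dot\phi\|$ and $2\|\ddot\phi\|+2\|\dot\phi\|^2$, respectively. Thus $\|\nabla f\|_2\le\kappa$, and the Hessian of $f$ has operator norm at most $2\kappa^2$. In particular, for all $u,x\in\R^n$,
\begin{equation}\label{eq:taylor}
|f(u+x)-f(u)-\nabla f(u)\cdot x|\le\kappa^2\|x\|_2^2 .
\end{equation}
We also note that $r\ge cN^{-1/6}$. Indeed, $r\ge N^{-1/6}/\sqrt{12}$ for $6\le m\le12$, and $r\ge N^{-1/12}/\sqrt{\ln(eN)}$ for $m>12$. Let $c_0$ be as in Appendix~\ref{app:latent}.

\emph{Case $m\le c_0\ln N$.} By Eq.~\eqref{eq:smallV}, $\sqrt V\le CLr$. For $y>0$, split $\nabla f(\mu)=b'+b''$, where $b'$ keeps the entries of absolute value above $y$. Then $\|b'\|_1\le\kappa^2/y$, so $\E|b'\cdot(u-\mu)|\le\kappa^2s/y$. The function $b''\cdot u$ is $yL$-Lipschitz, so $\E|b''\cdot(u-\mu)|\le yL$ by the Poincar\'e inequality. Optimizing over $y$ and using Eq.~\eqref{eq:taylor} gives
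\[
\E|f(u)-f(\mu)|\le2\kappa\sqrt{sL}+\kappa^2V\le C\Lambda\sqrt r\,N^{-1/4}+C\Lambda^2r^2 .
\]
This suffices, since $N^{-1/4}\le Cr^{3/2}$.

\emph{Case $m>c_0\ln N$.} If $N\le e$, then $r\ge c$ by Eq.~\eqref{eq:larger}, and the Poincar\'e inequality for the $\Lambda$-Lipschitz function $f\circ u$ gives the claim. So let $N>e$.

Lemma~\ref{lem:approx}(c) gives $V\le L^2$. Split $u$ as in Eq.~\eqref{eq:split} with $t=LN^{-1/3}$. The sets $S_i=\{v_i\neq0\}$ then have probability at most $q=N^{-1/3}$. Put $\ell=\ln(1/q)$ and $b(z)=\nabla f(\mu+a(z))$. By Eq.~\eqref{eq:taylor},
\begin{equation}\label{eq:four}
f(u)=f(\mu+a)+(\E b)\cdot v+(b-\E b)\cdot v+\mathcal R,\qquad|\mathcal R|\le\kappa^2\|v\|_2^2 .
\end{equation}
We estimate the four terms in turn.

By Eq.~\eqref{eq:parts}, the first term changes between $z$ and $z'$ by at most
\[
\kappa\sqrt{2tL|z-z'|}\le\Lambda N^{-1/6}(1+|z-z'|).
\]
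Lemma~\ref{lem:approx}(c), applied with one coordinate, bounds its standard deviation by $2\Lambda N^{-1/6}$.

For the second term, $|v_i|\le|u_i-\mu_i|\mathbf 1_{S_i}$ gives $\E|v_i|\le\sqrt q\,s_i$. Hence $\E|(\E b)\cdot v|\le\kappa\sqrt{qV}\le\Lambda N^{-1/6}$.

For the last two terms, Lemma~\ref{lem:approx}(b) gives $\sum_i|\nabla v_i|^2\le L^2$ and $\sum_i|\nabla a_i|^2\le L^2$. The Hessian bound then gives $\sum_i|\nabla b_i|^2\le4\kappa^4L^2$. Apply Lemma~\ref{lem:small} on $S_i$ to $v_i$ and to $b_i-\E b_i$, and sum over $i$. Using $\E\|v\|_2^2\le V\le L^2$ in the first sum and the Poincar\'e inequality in the second, we obtain
\[
\E\|v\|_2^2\le\frac{3L^2}{\ell},\qquad\sum_i\E\big[(b_i-\E b_i)^2\mathbf 1_{S_i}\big]\le\frac{12\kappa^4L^2}{\ell}.
\]
Since $v_i$ vanishes outside $S_i$, the Cauchy--Schwarz inequality gives $\E|(b-\E b)\cdot v|\le6\Lambda^2/\ell$. Also $\E|\mathcal R|\le3\Lambda^2/\ell$.

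With $f_0=\E f(\mu+a)$, Eq.~\eqref{eq:four} now yields
\[
\E|f(u)-f_0|\le3\Lambda N^{-1/6}+\frac{27\Lambda^2}{\ln N}\le\frac{C(\Lambda+\Lambda^2)}{\ln(eN)} ,
\]
and Eq.~\eqref{eq:larger} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:povm}]
We may assume $\epsilon>0$. We have $\epsilon<2$, because a balanced classifier is not constant. Let $A_l$ be the event that $g(z)$ has label $l$ and $\varepsilon_{unc}(g(z))>\epsilon$.

Take labels $j\ne l$ for which both events have positive probability. The tie-breaking rule implies $\Pi_j\ne\Pi_l$. Let $O$ be $\Pi_j-\Pi_l$ divided by its operator norm. After exchanging $j$ and $l$ if necessary, there is a pure state $\chi$ with $\tr(O\chi)=-1$.

On $A_j$, the state $\sigma=(1-\epsilon/2)g(z)+(\epsilon/2)\chi$ is within $\epsilon$ of $g(z)$, so it still has label $j$. Hence $\tr(O\sigma)\ge0$, which forces $\tr(Og(z))\ge\epsilon/2$. On $A_l$ we have $\tr(Og(z))\le0$. Lemma~\ref{lem:observable} therefore gives
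\[
\Delta\ge\Pr[A_j]\,(\epsilon/2-f_0)_++\Pr[A_l]\,(f_0)_+\ge\frac\epsilon2\min\{\Pr[A_j],\Pr[A_l]\}.
\]
Thus all but one of the $K$ events have probability at most $2\Delta/\epsilon$. The remaining one has probability at most $1/2$, since the classifier is balanced. It follows that $\gamma\le1/2+2(K-1)\Delta/\epsilon$, which is the stated bound.
\end{proof}

\end{document}
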